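# A polynomial bound on the number of exact Jacobi sweeps, with small random restarts, for nearly diagonalizable cumulant tensors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent Component Analysis (ICA) can be computed by sweeps of Givens rotations, each of which exactly maximizes the sum of the squared marginal cumulants of order four. Comon and Cardoso proved that the values of this contrast converge. They left open whether the maximum is reached, and after how many sweeps.

We treat real or complex cumulant tensors that obey the ICA model up to an inverse-polynomial error. The rotations remain exact and cyclic, but the sweeps are periodically restarted, at a random pair, from a small random perturbation of the best matrix found. Pairs with negligible cumulants are skipped. From every starting point, with high probability, the sources are then separated up to the noise level after a number of sweeps polynomial in the dimension N and in the spread of the r nonzero source cumulants. This holds if these cumulants have one sign. It holds for arbitrary signs if N ≥ r²+r+1, which can be arranged by appending zero rows to the data. A real noiseless example shows that the perturbations cannot simply be dropped, and that of order N sweeps can be necessary.

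## 1. INTRODUCTION

The real and complex cases are treated together. The group of N×N orthogonal or unitary matrices is denoted $G$. The space $\mathfrak g$ of skew-hermitian matrices carries the real scalar product with $|X|^2=\frac12\operatorname{tr}X^*X$.

For a pair $e=(i,j)$, let $G_e$ be the subgroup acting on rows $i$ and $j$ only. Let $\mathfrak m_e\subset\mathfrak g$ consist of the matrices supported on the entries $(i,j)$ and $(j,i)$, and let $\pi_e$ be the orthogonal projector onto it. If $X\in\mathfrak m_e$, then $e^X$ is a Givens rotation of angle $|X|$. We write $\operatorname{Herm}M=(M+M^*)/2$.

### 1.1. Cumulants and contrast

After standardization and unitary filtering, the outputs are $\mathbf z=U\mathbf s$, where $U\in G$ and the N sources are independent. Their fourth-order cumulants are $\kappa_1,\dots,\kappa_N$. The first $r\ge1$ are nonzero and the others vanish. Scaling the tensor changes no rotation, so we assume $\kappa_*\le|\kappa_k|\le1$ for $k\le r$, with $\kappa_*>0$. The marginal cumulants and the contrast are

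$$d_i=\sum_k\kappa_k|U_{ik}|^4,\qquad \Psi(U)=\sum_i d_i^2 .\tag{1}$$

Let $h_e(U)$ be the maximum of $d_i^2+d_j^2$ over $G_eU$. The distance to separation is measured by

$$\delta(U)^2=\min_{\pi}\sum_{k\le r}\ \sum_{i\ne\pi(k)}|U_{ik}|^2,\tag{2}$$

where $\pi$ runs over the injections of $\{1,\dots,r\}$ into $\{1,\dots,N\}$. We call $U$ *separating* if $\delta(U)=0$. When $\delta$ is small, the rows $\pi(k)$ are the *leading* rows.

The tensor actually available has the symmetries of a cumulant tensor, and differs from the true one by $\nu\le1$ in Frobenius norm. Quantities computed from it carry a hat.

A *step* on the pair $e$ replaces $U$ by $e^\theta U$, where $\theta$ maximizes $\hat\Psi(e^XU)$ over $X\in\mathfrak m_e$, $|X|\le\pi/4$. Ties are broken by any measurable rule. The contrast ignores the order and the phases of the rows, so a step attains the maximum over all of $G_eU$. A *sweep* makes one step on each pair. Only left multiplications occur, so the mixing matrix need not be known.

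### 1.2. Problem statement

The algorithm of [1], developed in [2], repeats sweeps in row-cyclic order. Theorem (26) of [1] shows that the contrast increases to a limit. The uniqueness of the maximum, its attainability and the speed are left open there, and a number of sweeps of order N is anticipated.

Convergence to a stationary point was later proved for a gradient-based order of the pairs, with real tensors of order at most three, and for rotations damped by a proximal term [3]. Unitary versions are studied in [4]. With exact rotations, the survey [5] lists as open both the cyclic order and the gradient-based order for tensors of order four or more. None of these results guarantees separation from an arbitrary start. Other ICA methods have polynomial guarantees [6, 7], but our concern is the rotations of [1].

Our main result is Theorem (24). It concerns exact cyclic sweeps with small random restarts, negligible pairs being skipped, and with $\nu$ below an inverse polynomial in $N/\kappa_*$. It gives separation with high probability, from every start and in polynomially many sweeps, provided that

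$$\kappa_1,\dots,\kappa_r\ \text{have the same sign,}\quad\text{or}\quad N\ge r^2+r+1 .\tag{3}$$

Without (3), it gives a point satisfying the second-order conditions approximately. Theorem (25) is a lower bound of order N in the real case.

Random perturbations are a known way of leaving saddle points [7], also for two-block gradient and proximal iterations [8]. Those analyses rely on regular dependence of a step on the current point. An exact rotation is discontinuous at ties, and exact relaxation can cycle [9]. Lemma (5) overcomes this difficulty without damping.

### 1.3. Padding and conventions

Appending zero rows to the standardized data extends the tensor by zeros. The result is the tensor of an observation completed with independent Gaussian channels. The values of $r$, $\kappa_*$ and $\nu$ are unchanged, so the second alternative in (3) can always be arranged.

Put $L=N/\kappa_*$, with $N\ge2$. **Throughout, $a=O(b)$ and $b\gtrsim a$ mean $|a|\le L^cb$ for an absolute constant $c$.** A quantity is *small* if it is at most $L^{-C}$, where the absolute constant $C$ is chosen large compared with all the exponents $c$. Derivatives of $\Psi$ of bounded order are $O(1)$, and those of $\hat\Psi-\Psi$ are $O(\nu)$.

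Let $g(U)$ and $H(U)$ be the gradient and the Hessian at 0 of $X\mapsto\Psi(e^XU)$. Then $\Gamma(U)=U^*g(U)U$ is the gradient at 0 of $X\mapsto\Psi(Ue^X)$. We call $U$ *$\varepsilon$-maximal* if

$$|g(U)|\le\varepsilon\quad\text{and}\quad H(U)\preceq\varepsilon I .\tag{4}$$

## 2. PROCESSING ONE PAIR

### 2.1. Competing rotations

The best rotation of a pair need not be unique. For instance, take three real sources with equal cumulants and two rows orthogonal to $(1,1,1)$. The contrast is then independent of the angle. The next lemma says that two rotations which nearly tie must have different gradients. It needs no assumption on the signs.

**Lemma (5)**

*There are absolute constants $c_0>0$ and $q\ge1$ with the following property. Let $U$ maximize $\Psi$ on $G_eU$, and let $U'=e^{tX}U$ with $X\in\mathfrak m_e$, $|X|=1$ and $0<t\le\pi/4$. Then*

$$\frac{\Psi(U)-\Psi(U')}{t^2}+\frac{|\Gamma(U)-\Gamma(U')|}{t}\ \ge\ c_0\,h_e(U)^q .$$

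**Proof**

*(a) Elimination of the dimension.* Row phases change neither $\Psi$ nor $\Gamma$, so we may take $X_{ij}=-1$. Let $Z$ be formed of rows $i,j$ of $e^{tX/2}U$. To each of its columns $(z_1,z_2)$ attach

$$w=\big(|z_1|^2-|z_2|^2,\ 2\operatorname{Re}z_1\bar z_2,\ 2\operatorname{Im}z_1\bar z_2\big),$$

omitting the last coordinate in the real case. The relation $ZZ^*=I$ reads $\sum|w_k|=2$ and $\sum w_k=0$.

Let $E$ be the mean for the probability that puts mass $|w_k|/2$ at $(\lambda,\omega)=(\kappa_k|w_k|,\,w_k/|w_k|)$. Then $|\lambda|\le1$, $|\omega|=1$ and $E\omega=0$.

An element of $G_e$ turns the squared moduli of column $k$ into $(|w_k|\pm n\cdot w_k)/2$ for some unit vector $n$, and every unit vector occurs. The resulting value of $d_i^2+d_j^2$ is

$$\psi(n)=\tfrac12(A^2+C^2),\qquad A=E\,\lambda\big(1+(n\cdot\omega)^2\big),\quad C=2E\,\lambda\,(n\cdot\omega).\tag{6}$$

Put $h=\max\psi=h_e(U)$ and $n_\alpha=(\cos\alpha,\sin\alpha,0)$. The matrices $U$ and $U'$ correspond to $n_t$ and $n_{-t}$. Denoting the first two coordinates by $x,y$, we have at $n_\alpha$

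$$A=a_0+b'\cos2\alpha+b\sin2\alpha,\qquad C=p_1\cos\alpha+p_2\sin\alpha,$$

where $b'=\frac12E\lambda(x^2-y^2)$, $b=E\lambda xy$, $p_1=2E\lambda x$ and $p_2=2E\lambda y$. With $a=a_0+b'\cos2t$, define

$$P(w)=b\,(|w|^2+x^2\cos^2t+y^2\sin^2t)+a\,xy+|w|(p_2x+p_1y).\tag{7}$$

Let $F(Z)=\sum\kappa_kP(w_k)$, the coefficients of $P$ being frozen. Subtracting the expressions $A\,dA+C\,dC$ at $n_t$ and $n_{-t}$ shows that $\psi(n_t)-\psi(n_{-t})$ has differential $\sin 2t\;dF$ with respect to $Z$. Its value is $\frac12F\sin2t$.

The Jacobian $J_k$ of $w$ at column $k$ satisfies $J_kJ_k^T=4|w_k|I$. Column $k$ of the Euclidean gradient of $F$ is $J_k^T\lambda_k\nabla P(\omega_k)$. The normal space to the manifold $ZZ^*=I$ is the orthogonal sum of $\mathbb RZ$ and of the space of families $(J_k^Ts)_k$. Compute the distance from the gradient to the latter space, and use Euler's identity for the component along $Z$. This gives

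$$8\Sigma^2=\|\operatorname{grad}F\|^2+8F^2,\qquad \Sigma^2:=\min_sE\,|\lambda\nabla P(\omega)-s|^2,$$

where $\operatorname{grad}F$ is the tangential gradient.

Every tangent vector has the form $ZY$ with $Y\in\mathfrak g$ and $|Y|\le\|ZY\|_F$. Hence $\sin2t\,\|\operatorname{grad}F\|\le|\Gamma(U)-\Gamma(U')|$. Put $D=(\psi(n_t)-\psi(n_{-t}))/\sin^2t$, so that $F=D\tan t$. It now suffices to bound $D+\Sigma$ from below by a constant times $h^q$.

*(b) Reduction to an exact tie.* The quantities $D,\Sigma,h$ depend only on $(\cos t,\sin t)$ and on finitely many moments of $(\lambda,\omega)$. Let these range over all $t\in[0,\pi/4]$ and all probabilities with $|\lambda|\le1$, $|\omega|=1$, $E\omega=0$ and $\psi(n_t)=h$. By the theorems of Carathéodory and Tarski–Seidenberg, they form a compact semialgebraic set, independent of N.

On this set $D,\Sigma,h$ are continuous and semialgebraic. Indeed $\alpha\mapsto\psi(n_\alpha)$ is stationary at $t$, so $D$ extends to $t=0$ as $-2$ times its second derivative.

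Łojasiewicz's inequality [10, Cor. 2.6.7] states that, for continuous semialgebraic functions $f_1,f_2$ on such a set, if $f_2$ vanishes wherever $f_1$ does, then $|f_2|^q\le\text{const}\cdot|f_1|$ for some integer $q\geq1$. It thus remains to derive a contradiction from $D=\Sigma=0$ and $h>0$.

*(c) The exact tie.* The function $h-\psi(n_\alpha)$ is a nonnegative trigonometric polynomial of degree at most two in $2\alpha$. It has double zeros at $2\alpha=\pm2t$, or a fourfold zero if $t=0$. So it is a nonnegative multiple of $(\cos2\alpha-\cos2t)^2$. The terms in $4\alpha$ give $bb'=0$ and $b^2\ge b'^2$. Comparing also the terms in $2\alpha$, we find

$$b'=0,\qquad 2ab+p_1p_2=0,\qquad p_1^2-p_2^2=4b^2\cos2t .\tag{8}$$

Moreover $\lambda\nabla P(\omega)$ is almost surely constant. We claim that some maximizer $n$ of $\psi$ satisfies $\lambda\,(n\cdot\omega)=0$ almost surely.

Suppose first that $p_1=p_2=0$. Since $h>0$, exactly one of $a,b$ is nonzero. By (8), the first two components of $\nabla P$ are $(ay,ax)$ or $(3bx,3by)$. So $\lambda x$ and $\lambda y$ are constant. Their means vanish, and $n=n_t$ proves the claim.

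Otherwise $R^2=p_1^2+p_2^2>0$, and (8) forces $b\ne0$. Put $\ell=p_1x-p_2y$ and $u=p_2x+p_1y$. On the unit sphere,

$$p_1\partial_xP-p_2\partial_yP=(3b+u)\ell+b\cos2t\,(p_1x+p_2y)+a(p_1y-p_2x).$$

Multiplied by $4b$, the right side becomes $\varphi\ell$ by (8), where $\varphi=12b^2+R^2+4bu$. Since $|u|\le R$, we have $\varphi\ge8b^2$. Therefore $\lambda\ell=s_0/\varphi$ for a constant $s_0$.

Now $E\lambda\ell=\frac12(p_1^2-p_2^2)$, and $E\lambda\ell u=b(p_1^2-p_2^2)$ because $b'=0$. Consequently

$$s_0\,E\big[(bu-2b^2)/\varphi\big]=0 .$$

This mean is negative, because $bu/\varphi\le bu/(12b^2+R^2)$ and $Eu=0$. So $s_0=0$ and $\lambda\ell=0$. It follows that $p_1^2=p_2^2$ and $t=\pi/4$. The vector $(p_1,-p_2,0)$ is then parallel to $n_t$ or $n_{-t}$, which proves the claim.

For the vector $n$ of the claim, (6) gives $h=\frac12(E\lambda)^2$. The average of $A$ over an orthonormal basis of $n^\perp$ is $2E\lambda$ in the real case and $\frac32E\lambda$ in the complex case. Thus $h\ge\frac94h$, a contradiction. ∎

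### 2.2. A consequence without perturbations

The lemma already settles the question of [5] on the gradient-based order for one class of tensors. The summation argument is the standard one [11].

**Theorem (9)**

*Let $\nu=0$ and $r\ge N-1$, and let $\kappa_1,\dots,\kappa_r$ have the same sign. Suppose each step uses a pair with $|\pi_eg|\ge c_1|g|$, for a fixed $c_1>0$. Then, from every start, the iterates $U_k$ converge to a stationary point.*

**Proof**

Constants may depend on the data here. Of any two rows, one has squared norm at least $\frac12$ in the first $r$ columns. Hence $h_e\ge(\kappa_*/4N)^2$ everywhere.

Let $\gamma_k$ be the gain and $t_k$ the angle of step $k$. Comparison with a short step along $\pi_eg$ gives $|\Gamma(U_k)|\le C\sqrt{\gamma_k}$. Lemma (5), with $U=U_{k+1}$ and $U'=U_k$, then yields $t_k\le C(\sqrt{\gamma_k}+\sqrt{\gamma_{k+1}})$.

Put $\Delta_k=\lim_j\Psi(U_j)-\Psi(U_k)$. Since $\Psi$ is analytic and $G$ is compact, Łojasiewicz's gradient inequality gives $\Delta_k^{\vartheta}\le C|\Gamma(U_k)|$ for large $k$, with $0<\vartheta<1$. So $\sqrt{\gamma_k}\le C(\Delta_k-\Delta_{k+1})\Delta_k^{-\vartheta}$ whenever $\Delta_k>0$, and this is summable. Thus $\sum t_k<\infty$ and $\Gamma(U_k)\to0$. ∎

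### 2.3. Linearization of a step

Given a symmetric operator $H$, let $H_{ee}$ be its diagonal block on $\mathfrak m_e$. When this block is invertible, put $P_e=I-H_{ee}^{-1}\pi_eH$.

**Lemma (10)**

*Let $g,H$ be taken at $U_0$. Let $0<\eta\le1$ and $\varrho>0$, with $\varrho/\eta^2$ small, $|g|\le\varrho$ and $\nu\le\varrho^2$. Assume that some $U_1=e^{X_1}U_0$ with $|X_1|\le\varrho$ satisfies*

$$\Psi(U_1)-\Psi(e^XU_1)\ge\min(\eta|X|^2,\varrho^{3/4})\quad\text{for }X\in\mathfrak m_e,\ |X|\le\pi/4 .\tag{11}$$

*Then $H_{ee}\preceq-\eta I$. A step on $e$ from $e^xU_0$, where $|x|\le\varrho$, has $|\theta|=O(\varrho/\eta)$ and gains at least $\eta|\theta|^2/2$. It leads to $e^{x'}U_0$, with*

$$x'=x+\theta+O(\varrho|\theta|)=P_ex-H_{ee}^{-1}\pi_eg+O(\varrho^2/\eta^3).\tag{12}$$

**Proof**

The functions $f(X)=\hat\Psi(e^Xe^xU_0)$ and $f_1(X)=\Psi(e^XU_1)$ on $\mathfrak m_e$ differ by $O(\varrho)$, together with their first two derivatives. From $f(\theta)\ge f(0)$ we get $f_1(0)-f_1(\theta)=O(\varrho|\theta|)$, which is below $\varrho^{3/4}$. So (11) gives $|\theta|=O(\varrho/\eta)$. In particular $\theta$ is interior, and $\nabla f(\theta)=0$.

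The Hessian of $f_1$ at 0 is at most $-2\eta I$. Hence $H_{ee}$, and the Hessian of $f$ between 0 and $\theta$, are at most $-\eta I$. This gives the gain.

Finally, Taylor's formula yields

$$0=\nabla f(\theta)=\pi_e(g+Hx)+H_{ee}\theta+O(\varrho^2/\eta^2),$$

the commutator term being $O(|g||x|)$. Together with the expansion of $\log(e^\theta e^x)$, this is (12). ∎

## 3. MAXIMA OF THE CONTRAST

### 3.1. Near a separating matrix

**Lemma (13)**

*Let $\delta=\delta(U)$ and $\nu$ be small. Then $\delta=O(|g(U)|)$. A sweep, in any order, over the pairs containing a leading row uses angles $O(\delta+\sqrt\nu)$ and keeps the same leading rows. It ends at a matrix $U'$ with $\delta(U')=O(\delta^2+\nu)$.*

**Proof**

Number the rows so that $\pi(k)=k$. Write $U=e^xU_*$, with $U_*$ separating and $|x|=O(\delta)$. From (1),

$$\Psi(e^xU_*)=\sum_k\kappa_k^2-4\sum_{i<j}(\kappa_i^2+\kappa_j^2)|x_{ij}|^2+O(|x|^3).$$

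Let $\bar x$ be the component of $x$ on the pairs containing a leading row. Then $\delta(e^xU_*)=O(|\bar x|+|x|^2)$. Also $g(U)=H(U_*)x+O(|x|^2)$, whence $|\bar x|=O(|g(U)|+\delta^2)$. This proves the first assertion.

After a rotation of $U_*$ through an angle $t$ in such a pair,

$$d_i^2+d_j^2\le(\kappa_i^2+\kappa_j^2)(\cos^4t+\sin^4t)^2 .$$

So (11) holds with $U_0=U_1=U_*$ and $\eta=\kappa_*^2/2$. Take $\varrho=2|x|+\sqrt\nu$; if this is zero, nothing moves. Here $g(U_*)=0$, and $P_e$ simply deletes the component $\pi_ex$. By (12), the sweep stays in the ball of radius $\varrho$ and ends with $\bar x=O(\varrho^2)$. ∎

### 3.2. Absence of other maxima

For the unweighted sum of fourth powers on the orthogonal group, the absence of spurious maxima is due to Boumal [12] and, independently, to Jin [13]. Part (b) of the next proof adapts Jin's largest-entry rotation. Part (a) borrows the idea of counting dimensions and using a spare direction from low-rank semidefinite programming [14].

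**Lemma (14)**

*Assume (3). If $\varepsilon$ is small and $U$ is $\varepsilon$-maximal, then $\delta(U)=O(\varepsilon)$.*

**Proof**

The contrast depends only on the matrix $V$ of the first $r$ columns of $U$. Put $m_{ik}=d_i\kappa_k|U_{ik}|^2$, and note that $|m_{ik}|\le|U_{ik}|^2$. Let $W$ be the N×r matrix with entries $m_{ik}V_{ik}$. Along any curve through $V$, we have $\Psi'=8\operatorname{Re}\operatorname{tr}W^*V'$ and

$$\tfrac18\Psi''=\tfrac14\sum_i(d_i')^2+\sum_{i,k}\chi_{ik}m_{ik}|V'_{ik}|^2+\operatorname{Re}\operatorname{tr}W^*V'' .\tag{15}$$

Here $\chi_{ik}=1+2\cos^2(\arg V'_{ik}-\arg V_{ik})$ lies in $[1,3]$.

A curve of matrices with orthonormal columns, with $V',V''=O(1)$, agrees to second order with $\exp(sX+s^2Y)V$ for some $X,Y=O(1)$ in $\mathfrak g$. Along such a curve, (4) gives $\Psi'=O(\varepsilon)$ and $\Psi''\le O(\varepsilon)$. In particular $W=V\Lambda+O(\varepsilon)$, where $\Lambda=\operatorname{Herm}(V^*W)$.

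*(a) We show that $m_{ik}\ge-\zeta$ for all $i,k$, with $\zeta=O(\varepsilon^{1/4})$.* If the cumulants have one sign, then $m_{ik}\geq0$. So let $N\ge r^2+r+1$.

Any $r^2+1$ rows $v_i$ of $V$ satisfy a real relation $\sum t_iv_i^*v_i=0$ with $\max|t_i|=1$. Multiplying each of them by $\sqrt{1+2st_i}$ keeps the columns orthonormal, and gives $\Psi''=48\sum t_i^2d_i^2$. One of these rows therefore has $d_i=O(\sqrt\varepsilon)$. Consequently at least $r+1$ rows of $V$ have this property.

These rows support a unit vector $z$ with $V^*z=0$. For a unit vector $y$ of dimension $r$, apply (15) to the curve

$$V+\big((\cos s-1)Vy+z\sin s\big)y^* .$$

We obtain $y^*\Lambda y\ge-O(\sqrt\varepsilon)$.

Let $S$ and $S'$ be the diagonal matrices of the signs of the $d_i$ and of $\kappa_1,\dots,\kappa_r$, zero being counted as positive. Then

$$\sum_{i,k}(|m_{ik}|-m_{ik})|V_{ik}|^2=-\operatorname{tr}\big[(I-\operatorname{Herm}(S'V^*SV))\Lambda\big]+O(\varepsilon).$$

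The matrix multiplying $\Lambda$ lies between 0 and $2I$, so the sum is $O(\sqrt\varepsilon)$. A negative $m_{ik}$ contributes at least $2m_{ik}^2$ to it, which proves (a).

*(b) Every column of $V$ has a dominant entry.* Put $\beta=\varepsilon^{1/8}$. Call an entry of $V$ *dominant* if its squared modulus is at least $1-\beta$. Call a nonzero entry *free* if neither its row nor its column contains a dominant entry.

Suppose that some column has no dominant entry. The rows with a dominant entry carry at most $r\beta\le\frac12$ of its squared norm. The column thus has a free entry of squared modulus at least $1/(2N)$.

Let $\mu$ be the largest of $\beta$ and of the values $m_{ik}$ at free entries. In the row and the column of a free entry, all values of $m$ lie in $[-\zeta,\mu]$, because the entries of $V$ there that are not free have squared modulus at most $\beta$.

Take a free entry $(i,k)$, made equal to $a>0$ by a row phase, and let $b=\sqrt{1-a^2}\ge\sqrt\beta$. With row $i$ and column $k$ placed first,

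$$U=\begin{pmatrix}a&b\,\alpha^T\\ b\,\gamma&\ Y-a\,\gamma\alpha^T\end{pmatrix},$$

where $\alpha,\gamma$ are unit vectors, $Y\bar\alpha=0$ and $\gamma^*Y=0$. This matrix stays in $G$ when $(a,b)=(\cos s,\sin s)$ varies with $\alpha,\gamma,Y$ fixed. Therefore

$$b^2\Psi_{aa}=\Psi_{ss}-(a/b)\Psi_s\le O(\varepsilon/b).$$

On the other hand, put $\bar m=\sum_{l\neq k}m_{il}|\alpha_l|^2+\sum_{j\neq i}m_{jk}|\gamma_j|^2$, which lies in $[-2\zeta,2\mu]$. Since $\partial_ad_i=4a(\kappa_ka^2-d_i)/b^2$, formula (15) gives

$$\tfrac18b^2\Psi_{aa}\ge4a^2(\kappa_ka^2-d_i)^2+3b^2m_{ik}+(2a^2-b^2)\bar m-3\zeta .$$

Every free entry thus satisfies

$$4a^2(\kappa_ka^2-d_i)^2+b^2(3m_{ik}-2\mu)\le O(\beta^2).\tag{16}$$

Either $\mu=\beta$, or (16) applies to an entry with $m_{ik}=\mu$. In both cases $\mu=O(\beta)$.

Now take the free entry with $a^2\ge1/(2N)$. From $m_{ik}=O(\beta)$ we get $d_i=O(\beta)$, and (16) then gives $\kappa_ka^2=O(\sqrt\beta)$. This contradicts $|\kappa_k|a^2\ge1/(2L)$, and proves (b).

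The dominant entries lie in distinct rows, so $\delta(U)^2\le r\beta$. The first assertion of Lemma (13) improves this to $\delta(U)=O(\varepsilon)$. ∎

## 4. SWEEPS IN DIMENSION N

### 4.1. The linearized sweep at a saddle

The instability of saddle points under coordinate gradient methods is known [15]. We need a rate for exact maximization over any number of blocks.

**Lemma (17)**

*Let $H$ be a symmetric operator on a sum of spaces $\mathfrak m_e$, of real dimension $n$. Assume that $H_{ee}\preceq-\eta I$ for every $e$, with $\eta>0$, and that $H$ has an eigenvalue at least $\varepsilon>0$. Let $M$ be the product of all the $P_e$, each taken once, in any order. Its spectral radius $\rho$ satisfies*

$$\rho^{2n}\ge1+\frac{\eta\varepsilon}{n\|H\|^2}.$$

**Proof**

By continuity, we may add a vanishing positive multiple of $I$ to $H$ and assume it invertible. Put $Q(v)=\langle v,Hv\rangle$ and $s=Mv-v$.

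The factor $P_e$ adds $\pi_es$ to the current vector and produces a vector $v'$ with $\pi_eHv'=0$. It thus increases $Q$ by at least $\eta|\pi_es|^2$. Moreover $|\pi_eHv|=|\pi_eH(v-v')|\le\|H\||s|$. Summing over $e$,

$$Q(Mv)\ge Q(v)+\gamma|Hv|^2,\qquad\gamma=\eta/(n\|H\|^2).\tag{18}$$

This also holds for complexified vectors, so $M$ has no eigenvalue of modulus one. Split the space into the invariant subspaces $\mathcal E_+$ and $\mathcal E_-$ of the eigenvalues outside and inside the unit circle. Iterating (18) forwards gives $Q\le0$ on $\mathcal E_-$. Iterating it backwards shows that $Q$ is positive definite on $\mathcal E_+$.

Take a unit vector $v=v_++v_-$ with $Q(v)\ge\varepsilon$. Expanding $Q(v-v_+)\le0$ gives $2|Hv_+|\ge\varepsilon+Q(v_+)$. Hence $v_+\ne0$ and $|Hv_+|^2\ge\varepsilon Q(v_+)$.

Equip $\mathcal E_+$ with the scalar product $Q$. By (18), all singular values of $M$ on $\mathcal E_+$ are at least 1, and one is at least $\sqrt{1+\gamma\varepsilon}$. Their product is the modulus of the determinant on $\mathcal E_+$, which is at most $\rho^n$. ∎

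### 4.2. Algorithm and convergence

With $q$ as in Lemma (5), a single parameter $\varepsilon$ determines all the others:

$$\tau=\varepsilon^4,\qquad\eta=\varepsilon^2\tau^{2q},\qquad\sigma=\eta^{40},\qquad K=\lceil\eta^{-3}\rceil .\tag{19}$$

**Algorithm (20)**

Repeat the following *stage*, in which $U_0$ is the matrix currently kept:

- List the pairs with $\hat h_e(U_0)\ge\tau$.
- Draw a radius $s$ uniformly in $\{\sigma,\sqrt\sigma\}$, and $\xi$ uniformly in the ball of radius $s$ of $\mathfrak g$. Independently, draw a listed pair uniformly.
- From $e^\xi U_0$, run $K$ sweeps over the listed pairs in row-cyclic order, beginning with the pair drawn. If the list is empty, make no step.
- Keep the result if its contrast $\hat\Psi$ exceeds that of $U_0$. Otherwise keep $U_0$.

Suppose $\varepsilon$ is small and $\nu\le\sigma^2$. If the cumulants have one sign and $r\ge N-1$, then every pair is always listed, by the bound on $h_e$ in the proof of Theorem (9).

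**Lemma (21)**

*Let $\varepsilon$ be small and $\nu\le\sigma^2$. If $U_0$ is not $\varepsilon$-maximal, a stage increases $\hat\Psi$ by at least $\sigma^2$ in expectation.*

**Proof**

Assume that the expected increase is below $\sigma^2$. We show that $U_0$ is $\varepsilon$-maximal. Let $U_{\rm end}$ be the result of the sweeps. Each choice of radius and first pair has probability at least $N^{-2}$. Conditionally on any such choice,

$$\mathbb E\big(\hat\Psi(U_{\rm end})-\hat\Psi(U_0)\big)_+=O(\sigma^2).\tag{22}$$

Steps never decrease $\hat\Psi$, so (22) also holds for every intermediate iterate. Below, $g$ and $H$ are taken at $U_0$, and $\varrho=\eta^{32}$.

*(a) The gradient is small.* For $s=\sigma$, the perturbation changes $\hat\Psi$ by $\langle g,\xi\rangle+O(\sigma^2)$. Since $\mathbb E\langle v,\xi\rangle_+\gtrsim s|v|$ for every $v$, (22) gives $|g|=O(\sigma)$.

*(b) No listed pair is close to a tie.* Let $e$ be listed. Let $U_1=e^{X_1}U_0$ maximize $\Psi$ on $G_eU_0$, with $X_1\in\mathfrak m_e$ and $|X_1|\le\pi/4$. For a unit $X\in\mathfrak m_e$ and $0<t\le\pi/4$, put $U_2=e^{tX}U_1$ and $D(t)=(\Psi(U_1)-\Psi(U_2))/t^2$.

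Condition on $e$ being the first pair. Write $e^\xi U_0=U_0e^{\xi'}$, where $\xi'$ has the same law as $\xi$. Both $U_1e^{\xi'}$ and $U_2e^{\xi'}$ lie in $G_ee^\xi U_0$. After the first step, the contrast is therefore at least

$$\Psi(U_1)+\langle\Gamma(U_1),\xi'\rangle+\big(\langle\Gamma(U_2)-\Gamma(U_1),\xi'\rangle-t^2D(t)\big)_+-O(s^2).$$

Take expectations and use (22). For $s=\sigma$ we get $\Psi(U_1)-\Psi(U_0)=O(\sigma^2)$. For $s=\sqrt\sigma$, which we keep for the rest of (b), we get

$$s\,|\Gamma(U_2)-\Gamma(U_1)|=O\big(s^2+t^2D(t)\big).$$

Since $h_e\ge\tau/2$, Lemma (5) now gives

$$\tau^q=O\big(D(t)+s/t+tD(t)/s\big).$$

For $t\ge t_0:=s/(\varepsilon\tau^q)$, the term $s/t$ is absorbed by the left side, so $D(t)\gtrsim\tau^qs/t$. In particular $D(t_0)\gtrsim\eta/\varepsilon$.

We have $t_0\le\eta$, and $D(t)=D(t_0)+O(t+t_0)$ by Taylor's formula. Hence $D(t)\ge\eta$ for $t\le\eta$. For $t\ge\eta$ we have $t^2D(t)\gtrsim\tau^qs\eta$, and so $t^2D(t)\ge s\eta^2=\eta^{22}$. Altogether,

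$$\Psi(U_1)-\Psi(e^{tX}U_1)\ge\min(\eta t^2,\eta^{22}).\tag{23}$$

Applied to $U_0=e^{-X_1}U_1$, this gives $|X_1|=O(\sigma/\sqrt\eta)$. As $\varrho^{3/4}=\eta^{24}$, Lemma (10) applies to every listed pair.

*(c) The other directions carry little curvature.* For unit $X,Y\in\mathfrak g$, the mixed derivative at 0 of $\Psi(e^{uX}e^{vY}U_0)$ is $\langle HX,Y\rangle+O(|g|)$. It vanishes if $X$ is diagonal.

If $X\in\mathfrak m_e$ with $e=(i,j)$ unlisted, only $d_i$ and $d_j$ depend on $u$. At $v=0$ they are trigonometric polynomials of degree at most four, bounded by $\sqrt{2\tau}$. Their values and their derivatives in $u$ are thus $O(\sqrt\tau)$, and so is the mixed derivative of $d_i^2+d_j^2$. In both cases $HX=O(\varepsilon^2)$.

Suppose now that $H$ has an eigenvalue above $\varepsilon$. Its compression to the sum of the listed spaces $\mathfrak m_e$ then has an eigenvalue above $\varepsilon/2$. That sum is invariant under the listed $P_e$, so Lemma (17) gives $\log\rho\gtrsim\eta\varepsilon$. The product of the $P_e$ over $K$ sweeps therefore has norm at least $e^{1/\eta}\ge\eta^{-3}$.

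*(d) Escape.* Consider the runs of consecutive listed pairs in the cyclic order, with any first pair, whose product of $P_e$ has norm at least $\eta^{-3}$ on $\mathfrak g$. Choose a shortest one. Its length $J$ is $O(\eta^{-3})$, and it fits in a stage. All shorter products have norm below $\eta^{-3}$, and its own product has norm $O(\eta^{-4})$.

Condition on $s=\sigma$ and on the first pair of this run. Write the iterates as $e^{x_j}U_0$, with $x_0=\xi$, and let $\Pi_j$ be the product of the first $j$ factors. By induction, (12) gives for $j\le J$

$$x_j=\Pi_j\xi+c_j+O(\eta^{55}),$$

where $c_j=O(\eta^{33})$ does not depend on $\xi$. Since $\Pi_j\xi=O(\eta^{36})$, we have $|x_j|\le\varrho$, as the induction requires.

The variable $\xi$ is centred and isotropic, so $\mathbb E|x_J-x_0|^2\gtrsim\eta^{-6}\sigma^2$. By Lemma (10) and the Cauchy–Schwarz inequality, the $J$ steps gain in expectation at least

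$$\frac\eta2\,\mathbb E\sum_j|\theta_j|^2\ \gtrsim\ \frac\eta J\,\mathbb E|x_J-x_0|^2\ \gtrsim\ \eta^{-2}\sigma^2 .$$

By (a), the perturbation costs only $O(\sigma^2)$. This contradicts (22), so $H\preceq\varepsilon I$. ∎

**Theorem (24)**

*There are absolute constants $C_0,c$ for which the following holds, in the real and in the complex case. Let $0<\varepsilon\le(\kappa_*/N)^{C_0}$ and $\nu\le\sigma^2$, and let $k\geq1$ be an integer. Run Algorithm (20) from any matrix for $S=k\lceil8N/\sigma^2\rceil$ stages. With probability at least $1-2^{-k}$:*

*(i) Whatever the signs of the cumulants, one of the matrices kept, possibly the initial one, is $\varepsilon$-maximal.*

*(ii) If (3) holds, the last matrix kept has $\delta\le\varepsilon^{3/4}$. Further sweeps over its listed pairs, without perturbation, satisfy*

$$\delta_{\rm next}\le(N/\kappa_*)^c\,(\delta^2+\nu).$$

*If moreover $\nu=0$, these sweeps converge quadratically to a separating matrix, which is a global maximizer of the contrast.*

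**Proof**

We have $0\le\hat\Psi\le4N$. By Lemma (21), the expected number of stages before an $\varepsilon$-maximal matrix is kept is at most $4N/\sigma^2$, from any start. By Markov's inequality, each block of $\lceil8N/\sigma^2\rceil$ stages succeeds with conditional probability at least $\frac12$. This proves (i).

Under (3), Lemma (14) shows that this matrix has $\delta\le\varepsilon^{3/4}$. For any matrix with $\delta\le\varepsilon^{3/4}$, the pairs containing a leading row have $\hat h_e\ge\kappa_*^2/2$. The other pairs have $\hat h_e\le2(\delta^4+\nu)^2<\tau$. The list is thus exactly the one in Lemma (13).

The perturbation leaves $\delta=O(\varepsilon^{3/4})$, and each sweep brings it back below $\varepsilon^{3/4}$. So the bound persists through all later stages. The recursion is that of Lemma (13).

For $\nu=0$, the angles are $O(\delta)$ and hence summable. The iterates then converge quadratically to a matrix with $\delta=0$. All separating matrices have the same contrast, and by Lemma (14) every global maximizer is separating. ∎

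### 4.3. A lower bound

Jacobi iterations are known to stall at some saddle points [5, 13]. A Householder reflection serves this purpose for joint matrix diagonalization in [16]. Here the same kind of matrix also bounds the speed.

**Theorem (25)**

*There are absolute constants $c_2,C_2,N_0>0$ with the following property. Take the real case with $N\ge N_0$, $\nu=0$ and all $\kappa_k=1$. Let $U_0=I-2vv^T$, where $v=(1,\dots,1)^T/\sqrt N$.*

*Every step leaves $U_0$ fixed, although $\delta(U_0)^2=4-4/N$. From any $e^{x_0}U_0$ with $|x_0|\le N^{-C_2}$, one has $\delta\ge1$ throughout the first $c_2N$ sweeps, whatever the order of the pairs in each sweep.*

**Proof**

In this proof $C$ denotes absolute constants. Rotate a pair of rows of $U_0$ through an angle $t$. By symmetry, $d_i^2+d_j^2$ is even in $t$. It differs from $2(\cos^4t+\sin^4t)^2$ by a function whose second derivative is at most $C/N$ in modulus. Hence $g(U_0)=0$, and the contrast drops by at least $t^2/2$ for $|t|\le\pi/4$. So $U_0$ is fixed, and Lemma (10) applies with $\eta=\frac12$.

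Apply (15) with $V'=XU_0$ and $V''=X^2U_0$. For a real skew-symmetric matrix, $|Xv|\le|X|$. We have $V'_{ii}=-2(Xv)_i/\sqrt N$, and the off-diagonal entries of $U_0$ equal $-2/N$. The first two terms of (15) are therefore at most $C|X|^2/N$. For the third, $\|W-I\|\le C/N$ in operator norm, and

$$\operatorname{tr}(X^2U_0)=-2|X|^2+2|Xv|^2\le0 .$$

Thus $H(U_0)\preceq(C/N)I$.

Take $\varrho=N^{-C_2/2}$ with $C_2$ large, so that $|x_0|\le\varrho^2$. Suppose the iterates first leave the ball of radius $\varrho$ at a point $x$, during sweep number $k\le N$. By Lemma (10), $|x|=O(\varrho)$. Taylor's formula at $x$ and at $x_0$ bounds the total gain by $C|x|^2/N$. Hence $\sum|\theta_j|^2\le C|x|^2/N$.

Within one sweep the $\theta_j$ are mutually orthogonal. By (12),

$$|x|\le\Big(k\sum_j|\theta_j|^2\Big)^{1/2}+O(\varrho^2)\le C\sqrt{k/N}\,|x|+O(\varrho^2).$$

Since $|x|>\varrho$, this forces $k>c_2N$ for a suitable $c_2$. Inside the ball, $\delta\ge1$. ∎

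### 4.4. Complexity

With $\varepsilon=(\kappa_*/N)^{C_0}$, Theorem (24) uses $KS\le k\,(N/\kappa_*)^{C}$ sweeps, for an absolute constant $C$. The tolerated error $\sigma^2$ is an inverse polynomial. Under (3) and without noise, accuracy $\delta\le2^{-2^j}$ costs at most a constant times $j$ further sweeps.

Only pairwise cumulants are needed. With $T\ge N$ samples, a sweep takes of order $N^2T$ operations, as in [1]. Listing the pairs and applying the perturbation have the same order of cost, once per stage. Padding for mixed signs raises the dimension to the order of $r^2$.

## 5. CONCLUDING REMARKS

Near the ICA model, exact rotations need no damping to admit a polynomial bound. By Lemma (5), a near tie between two rotations creates a corner in the maximized contrast, and a random perturbation gains at first order there. Under (3), small random restarts then lead to separation from every starting point. Theorem (25) shows that the unperturbed algorithm does not have this property.

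Three questions are not settled. The degree of our polynomial is large, and is not explicit because of the exponent $q$, whereas the lower bound is linear in N. For mixed signs without padding, we prove only the second-order conditions. Finally, we do not prove that the unperturbed cyclic algorithm separates from almost every start.

## REFERENCES

[1] P. Comon, J.-F. Cardoso, "Eigenvalue decomposition of a cumulant tensor with applications", *Proc. SPIE* 1348, 1990, 361–372.

[2] P. Comon, "Independent component analysis, a new concept?", *Signal Processing* 36, 1994, 287–314.

[3] J. Li, K. Usevich, P. Comon, "Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization", *SIAM J. Matrix Anal. Appl.* 39, 2018, 1–22.

[4] K. Usevich, J. Li, P. Comon, "Approximate matrix and tensor diagonalization by unitary transformations: convergence of Jacobi-type algorithms", arXiv:1905.12295.

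[5] J. Li, K. Usevich, P. Comon, "On the convergence of Jacobi-type algorithms for Independent Component Analysis", arXiv:1912.07194.

[6] A. Frieze, M. Jerrum, R. Kannan, "Learning linear transformations", *FOCS*, 1996.

[7] R. Ge, F. Huang, C. Jin, Y. Yuan, "Escaping from saddle points: online stochastic gradient for tensor decomposition", *COLT*, 2015.

[8] S. Lu, M. Hong, Z. Wang, "On the sublinear convergence of randomly perturbed alternating gradient descent to second order stationary solutions", arXiv:1802.10418.

[9] M. J. D. Powell, "On search directions for minimization algorithms", *Math. Programming* 4, 1973, 193–201.

[10] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[11] P.-A. Absil, R. Mahony, B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions", *SIAM J. Optim.* 16, 2005, 531–547.

[12] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape", *Race to the Bottom* (blog), 2024, modified 2026.

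[13] D. Jin, "Local maxima of the entrywise ℓ4 norm on the orthogonal group", arXiv:2607.12431.

[14] S. Burer, R. D. C. Monteiro, "Local minima and convergence in low-rank semidefinite programming", *Math. Programming* 103, 2005, 427–444.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht, "First-order methods almost always avoid saddle points", arXiv:1710.07406.

[16] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, V. D. Calhoun, "From quadratic to linear sample complexity in multi-environment independent component analysis", arXiv:2611.06228.
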